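\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{introtheorem}{Theorem}
\renewcommand{\theintrotheorem}{\Alph{introtheorem}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\MS}{\mathrm{MS}}
\newcommand{\AK}{\mathrm{AK}}

\title[How rare are hard Andrews--Curtis problems]{How rare are hard Andrews--Curtis problems: a census of the trivial group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We count balanced presentations of the trivial group and describe a typical one. In every rank $n\ge2$, the number of total length $L$ has order $(2n-1)^L/\sqrt L$, and almost all of them have a single long relator. As a consequence, the stable Andrews--Curtis conjecture is equivalent to its average-case version: one counterexample forces a positive proportion of counterexamples in every larger rank. In rank two we give an asymptotic formula and show that almost every presentation is of Miller--Schupp type. We also show that easy and hard instances both have positive density in rank two, and that in higher rank the failure rate of any solver with a computable budget decays more slowly than every computable function, if at all.
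\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Learning agents are increasingly applied to open problems in mathematics. What an agent can learn depends on how difficulty is spread across the instances it meets. It is therefore natural to ask what a typical instance looks like, and whether the decisive instances are as rare as they are assumed to be.

Shehper et al.\ \cite{S} made this distribution of hardness the subject of a case study on the Andrews--Curtis (AC) conjecture. Their benchmark was the Miller--Schupp series
\[
\MS(m,w)=\langle x,y\mid x^{-1}y^mx=y^{m+1},\ x=w\rangle ,
\]
where $w$ has exponent sum zero in $x$. Later experiments found an easy hump and a hard hump, with little in between \cite{Fag}.

To prove anything about this distribution, one first has to understand the sample space. Let $\T_n(L)$ be the set of balanced presentations of the trivial group with $n$ generators and total relator length $L$. Membership in these sets is undecidable, even for $n=2$ \cite{MV}. Nevertheless, their size and shape can be determined. Put $q=2n-1$.

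\begin{introtheorem}\label{A}
For every $n\ge2$ there are $c,C>0$ such that, for all $L\ge n$,
\[
c\,\frac{q^L}{\sqrt L}\le|\T_n(L)|\le C\,\frac{q^L}{\sqrt L}.
\]
The proportion of $\T_n(L)$ having two relators of length at least $k$ is at most $C\exp(-k^c)$.
\end{introtheorem}

The lower bound is elementary. The upper bound is the main work of this paper, and it shows that counterexamples to the stable conjecture cannot be rare.

\begin{introtheorem}\label{B}
Let $P\in\T_{n-1}(k)$. For every $L>k$, a proportion at least $cq^{-k}$ of $\T_n(L)$ is AC-equivalent to the stabilization of $P$, where $c>0$ depends only on $n$.

Consequently, the stable Andrews--Curtis conjecture is true if and only if, in every rank, it holds for a proportion of $\T_n(L)$ tending to $1$.
\end{introtheorem}

For example, if the Akbulut--Kirby presentation $\AK(3)$ is not stably AC-trivial, then a fixed positive fraction of $\T_3(L)$ consists of counterexamples for every $L>13$.

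In rank two we can say more. Call a reduced word $b$ a \emph{Miller--Schupp relator} if its vector of exponent sums is primitive and $\langle x,y\mid b,w\rangle$ is trivial whenever its abelianization is trivial. Examples are the primitive elements and, by \cite{MS}, the words $b_m=x^{-1}y^mxy^{-m-1}$. Write $\|b\|$ for the Euclidean norm of the vector of exponent sums. Let $S_{\rm odd}$ and $S_{\rm even}$ be the sums of $3^{-|b|}/\|b\|$ over the Miller--Schupp relators of odd and of even length.

\begin{introtheorem}\label{C}
The proportion of $\T_2(L)$ whose shorter relator is a Miller--Schupp relator tends to $1$. Every such relator defines a generalized Baumslag--Solitar group. The two sums converge, and
\[
|\T_2(L)|\sim\frac{16}{3\sqrt{2\pi}}\,\frac{3^L}{\sqrt L}\times
\begin{cases}S_{\rm odd},&L\text{ even},\\ S_{\rm odd}+2S_{\rm even},&L\text{ odd}.\end{cases}
\]
For each fixed $m\ge1$, the presentations $\MS(m,w)$ make up a proportion of $\T_2(L)$ bounded away from zero as $L\to\infty$.
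\end{introtheorem}

The benchmark of \cite{S} thus belongs to the typical part of the problem. The dependence on parity also agrees with the node counts tabulated there, which grow by factors alternating between about $2.2$ and $4.1$.

Our last result concerns hardness. The \emph{length increase} of a presentation, called its $\ell$-increase in \cite{S}, is the least amount by which the length must exceed its initial value during an AC-trivialization. It is infinite if there is no trivialization.

\begin{introtheorem}\label{D}
\textup{(i)} There is $c>0$ such that, for all large $L$, a proportion at least $c$ of $\T_2(L)$ has length increase $0$, and a proportion at least $c$ has length increase at least $L/4$.

\textup{(ii)} Let $n\ge3$, and let $\mathcal A$ be a decidable subset of $\bigcup_L\T_n(L)$. Let $\varepsilon$ be a computable, positive, rational-valued function decreasing to $0$. For all large $L$, more than a proportion $\varepsilon(L)$ of $\T_n(L)$ lies outside $\mathcal A$.
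\end{introtheorem}

In (ii), one may take $\mathcal A$ to be the presentations that can be trivialized in $f(L)$ moves, stable moves included, for any computable $f$. This part uses two recent preprints, \cite{MV} and \cite{Ker}. The other results do not depend on them.

\subsection*{Outline}
Section~\ref{s:ac} fixes notation and reviews earlier work. Section~\ref{s:words} gives estimates for random words with polynomial control of all constants. In Section~\ref{s:quot} we use them to bound the probability that random relators define the trivial group. Theorems~\ref{A} and~\ref{B} follow in Section~\ref{s:size}. Theorem~\ref{C} is proved in Section~\ref{s:ms}, with one case deferred to Appendix~\ref{s:app}, and Theorem~\ref{D} in Section~\ref{s:hard}.

\section{Andrews--Curtis conjecture}\label{s:ac}

Let $F$ be free on $x_1,\dots,x_n$. A balanced presentation of rank $n$ is an ordered $n$-tuple of freely reduced words, and its length is the sum of their lengths. The AC-moves invert a relator, multiply it by another relator, or conjugate it by a generator or its inverse. In particular, a relator can be multiplied by any element of the normal closure of the others. A \emph{stabilization} adds a generator $x_{n+1}$ and the relator $x_{n+1}$.

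The conjecture of \cite{AC} says that every balanced presentation of the trivial group is AC-equivalent to $(x_1,\dots,x_n)$. The stable conjecture also allows stabilizations and their inverses. We do not settle either conjecture.

Short presentations have been enumerated by computer \cite{HR,Fag}. For long ones, the known results concern specially constructed families. Bridson \cite{Bri} and Lishak \cite{Lis} found presentations requiring a tower of exponentials of moves. Lishak and Nabutovsky \cite{LN} found exponentially many that are far apart. MacManus and Vankov \cite{MV} ruled out every computable bound on the number of moves. These constructions do not address the proportion of hard presentations, which Theorem~\ref{D}(ii) bounds from below.

It is well known that random relators rarely define the trivial group, even when their lengths differ \cite{Ols}, and that random quotients of a fixed negatively curved group are nontrivial \cite{Oll,MT}. Our count needs more, because we condition on the rare event of triviality. The bound must be summable over all choices of lengths, and uniform over the short relators, which may define an arbitrarily complicated group. We obtain this by passing to an explicit virtually free quotient. The idea for that quotient comes from the largeness arguments of Baumslag--Pride \cite{BP} and Howie \cite{How}.

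A \emph{random word} of length $\ell$ is a uniformly chosen reduced word of that length. Unless stated otherwise, the constants $c,C>0$ and the exponents in $D^{O(1)}$ depend only on $n$. We always take $D\ge2$.

\section{Random words}\label{s:words}

We first record two probability estimates. We then show that the axes of random words have small overlaps, as soon as the words are polynomially long compared with the constants of the action.

\subsection{Two estimates}

\begin{lemma}\label{l:exp}
Let $\chi\colon F\to\Z$ be onto, and let $u$ be a random word of length $\ell$.

\textup{(i)} $\Pr(\chi(u)=\pm1)\le C/\sqrt\ell$, with $C$ independent of $\chi$.

\textup{(ii)} For fixed $\chi$, we have $\Pr(\chi(u)=\pm1)=(2\eta+o(1))/\sqrt{2\pi\sigma^2\ell}$, where $\sigma^2=\sum_i\chi(x_i)^2/(n-1)$. Here $\eta=1$ unless every $\chi(x_i)$ is odd. In that case $\eta=2$ for odd $\ell$ and $\eta=0$ for even $\ell$.
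\end{lemma}

\begin{proof}
Choose $j$ with $\chi(x_j)\ne0$. Outside an exponentially unlikely event, $u$ contains at least $c\ell$ maximal powers of $x_j$. Given everything else, their signs are independent and uniform. Part (i) follows from the Littlewood--Offord inequality \cite{Erd}.

Part (ii) is the local limit theorem for the Markov chain of letters; see \cite{Sha}. One step has variance $\sum_i\chi(x_i)^2/n$, and steps $j$ apart have correlation $q^{-j}$, which gives $\sigma^2$. Since every letter can follow itself, parity is the only lattice obstruction.
\end{proof}

Simple random walk on $F$ first meets the sphere of radius $\ell$ at a uniform point, and at a time at least $\ell$. If $Z_k$ is its position at time $k$, then for every $E\subset F$,
\begin{equation}\label{e:walk}
\Pr(u\in E)\le\sum_{k\ge\ell}\Pr(Z_k\in E).
\end{equation}

\begin{lemma}\label{l:gap}
Let $F$ act on a set $\Omega$. Suppose that two words $a_1,a_2$ of length at most $D$ freely generate a subgroup whose point stabilizers are cyclic. Let $u$ be the subword of length $s$ at a specified position in a random word. Conditionally on all the other letters,
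\[
\Pr(u\xi=\xi')\le CD^2\exp(-cs/D^2)\qquad(\xi,\xi'\in\Omega).
\]
\end{lemma}

\begin{proof}
Each Schreier graph of $\langle a_1,a_2\rangle$ on $\Omega$ is $4$-regular with at most one cycle. Hence every finite set $S$ has at least $2|S|$ boundary edges. Cheeger's inequality gives $\|a_1f-f\|^2+\|a_2f-f\|^2\ge c\|f\|^2$ for $f\in\ell^2(\Omega)$.

Also $\|a_jf-f\|\le D\max_i\|x_if-f\|$. So the operator $M$ that averages over the $x_i^{\pm1}$ satisfies $\langle Mf,f\rangle\le(1-c/D^2)\|f\|^2$. Its entries are nonnegative, so $\|M\|\le1-c/D^2$. Now apply \eqref{e:walk}. The conditioning forbids at most one first letter and one last letter, which costs a factor of at most $2$.
\end{proof}

\subsection{Controlled actions}

\begin{definition}
Let a quotient $Q$ of $F$ act on a connected, locally finite graph $X$ with base vertex $o$. The action is \emph{$D$-controlled} if the following hold.
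\begin{enumerate}
\item[(C1)] $X$ is $D$-hyperbolic, and $d(o,x_io)\le D$ for all $i$.
\item[(C2)] For every $R\ge1$, at most $e^{DR}$ elements of $Q$ move $o$ by at most $R$.
\item[(C3)] Two words of length at most $D$ freely generate a subgroup $A\le Q$, and every nontrivial element of $A$ has cyclic centralizer in $Q$.
\end{enumerate}
\end{definition}

If two nontrivial elements of $A$ commute with some $h\ne1$, then each has a nontrivial power in $\langle h\rangle$, so they commute with each other. Thus $A$ has cyclic stabilizers for the conjugation action on $Q\setminus\{1\}$, and Lemma~\ref{l:gap} applies to that action.

\begin{proposition}\label{p:axes}
There is $C_0=C_0(n)$ with the following property. Consider a $D$-controlled action and at most $n+2$ independent random words $w_i$, with lengths in $[\ell,\ell']$, where $\ell\ge D^{C_0}$. Outside an event of probability at most $(\ell')^5\exp(-\ell^{1/3})$:

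\textup{(i)} Each $w_i$ has stable translation length at least $\ell^{9/10}$. Its fixed points at infinity are joined by a geodesic $\gamma_i$ passing within $\ell^{2/3}$ of $o$.

\textup{(ii)} If $h\in Q$ and the $\sqrt\ell$-neighborhoods of $\gamma_i$ and $h\gamma_j$ meet in a set of diameter greater than $\ell^{2/3}$, then $i=j$ and $h\in\langle w_i\rangle$.
\end{proposition}

\begin{proof}
Put $t=\lceil\sqrt\ell\,\rceil$. We choose $C_0$ last, so that every factor $D^{O(1)}$ below is at most $\ell^{1/20}$.

Extend $w_i$ periodically in both directions. Let $p_i(r)\in Q$, for $r\in\Z$, be its prefixes, so that $p_i(0)=1$ and $p_i(r+|w_i|)=w_ip_i(r)$. A \emph{block} is a subword of the periodic word of length at most $|w_i|$. At least half of a block is a subword of $w_i$. By Lemma~\ref{l:gap}, there is $\lambda=D^{O(1)}$ such that a block $u$ of length $s\ge t$ satisfies
\begin{equation}\label{e:block}
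\Pr(u^{-1}hu=h')\le e^{-s/\lambda}\quad(h\ne1),\qquad \Pr(u=g)\le e^{-s/\lambda}.
\end{equation}
The second inequality follows from the first. Both hold conditionally on the letters outside $u$.

\emph{Step 1: linear progress.} By (C2) and \eqref{e:block}, a block of length $s\ge t$ moves $o$ by at most $s/(2D\lambda)$ with probability at most $e^{-s/2\lambda}$. Exclude all these events. Every subpath of $r\mapsto p_i(r)o$ of length at most $\ell$ is then a $(D^{O(1)},t)$-quasigeodesic.

The constant in the Morse lemma is polynomial \cite{GS}, so here it is $tD^{O(1)}$. Sample the path at intervals $tD^{O(1)}$, chosen so that consecutive samples are much farther apart than this constant. The Gromov products of consecutive triples are bounded by the Morse constant, so the samples form a global quasigeodesic. We obtain $\mu=D^{O(1)}$ and $K=tD^{O(1)}\ge tD$ with
\begin{equation}\label{e:qg}
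|r-s|/\mu-K\le d(p_i(r)o,p_i(s)o)\le D|r-s|.
\end{equation}
By the Morse lemma again, we may enlarge $K$ so that the path and each of its subpaths lie within Hausdorff distance $K$ of a geodesic with the same ends. This proves (i).

\emph{Step 2: excluding coincidences.} Set
\[
R=20K,\quad K_1=\lceil8\lambda DR\rceil,\quad K_2=2\mu DK_1,\quad K_3=\lceil8\lambda D(R+2DK_2)\rceil.
\]
Exclude the following events.
\begin{enumerate}
\item[(a)] $u=gv^{\pm1}g'$, where $u$ is a block of length $K_1$, $v$ is a block of length at most $K_2$ using none of the same letter positions, and $g,g'$ move $o$ by at most $R$.
\item[(b)] $u^{-1}hu=h'$, where $u$ is a block of length $K_3$, $h\neq1$, and $h,h'$ move $o$ by at most $R+2DK_2$.
\end{enumerate}
For given positions of the blocks, (C2) and \eqref{e:block} bound each probability by $e^{-t/2\lambda}$. A union bound over positions, including those of Step 1, gives the stated exceptional probability.

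\emph{Step 3: overlaps.} Suppose the hypothesis of (ii) holds. By Step 1 and hyperbolicity, there is an interval $I\subset\Z$ of length at least $\ell^{3/5}$ such that each $r\in I$ has a partner $r'$ with
\[
d(p_i(r)o,\,hp_j(r')o)\le R.
\]
By \eqref{e:qg}, points at most $K_1$ apart have partners at most $K_2$ apart.

Discard the last $K_1$ points of $I$, and let $r$ be a remaining point. The block from $r$ to $r+K_1$ and the block between their partners satisfy the equation in (a). They must therefore share a letter position. Thus $i=j$ and
\[
r'=r+e(r)+k(r)|w_i|,\qquad |e(r)|\le2K_2.
\]
Since $|w_i|>6K_2$, comparing consecutive values of $r$ shows that $k(r)$ is a constant $k$.

Put $h_r=p_i(r)^{-1}hw_i^kp_i(r)$. Each $h_r$ moves $o$ by at most $R+2DK_2$. The block from $r$ to $r+K_3$ conjugates $h_r$ to $h_{r+K_3}$. As (b) was excluded, $hw_i^k=1$.
\end{proof}

We may enlarge $C_0$ whenever convenient, and do so without comment.

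\section{Random quotients}\label{s:quot}

The following estimate is the core of the paper.

\begin{theorem}\label{t:main}
Let $r_1,\dots,r_n$ be independent random words of lengths $1\le\ell_1\le\dots\le\ell_n$. They normally generate $F$ with probability at most
\[
C\exp(-\ell_{n-1}^{\,c})/\sqrt{\ell_n}.
\]
\end{theorem}

To prove it we use three lemmas and the following form of geometric small cancellation.

\begin{theorem}[{\cite{Del}; \cite[Theorem 5.3 and Proposition 6.23]{DGO}}]\label{t:sc}
There is a universal constant $A_0$ with the following property. Let $Q$ act on a $\delta$-hyperbolic graph, with $\delta\ge1$. Let $w_1,\dots,w_k\in Q$ have stable translation lengths at least $\tau\ge A_0\delta$, and let the geodesic $\gamma_i$ join the fixed points of $w_i$. Suppose that the $A_0\delta$-neighborhoods of $\gamma_i$ and $h\gamma_j$ meet in diameter at most $\tau/A_0$, unless $i=j$ and $h\in\langle w_i\rangle$. Then the normal closure of the $w_i$ is free.
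\end{theorem}

The conclusions of Proposition~\ref{p:axes} imply these hypotheses.

\subsection{Groups of deficiency two}

\begin{lemma}\label{l:pp}
Let $a_1,a_2$ be automorphisms of a tree with translation lengths at least $5p>0$. Suppose their axes are at distance at most $p$ and share no segment longer than $p$. Then they freely generate a group $A$ whose nontrivial elements are hyperbolic. In the axis of any such element, every segment of length $4p$ contains a segment longer than $p$ that lies in a translate of the axis of $a_1$ or $a_2$.
\end{lemma}

\begin{proof}
Take two circles with the given translation lengths. Glue them along the overlap of the axes, or join them by the bridge between the axes. The universal cover of this graph maps equivariantly and locally injectively to the tree, so it embeds. The graph consists of a segment of length at most $p$ and two arcs of length at least $4p$. An immersed path of length $4p$ therefore has a subpath of length at least $3p/2$ in one of the arcs.
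\end{proof}

\begin{lemma}\label{l:def}
Let $\mathcal R$ consist of at most $n-2$ words of total length at most $s$, where $s\ge2$. Then $F/\langle\!\langle\mathcal R\rangle\!\rangle$ has a quotient with an $s^{C}$-controlled action on a tree.
\end{lemma}

\begin{proof}
By Cramer's rule, there is a nonzero $\chi\colon F\to\Z$ that kills $\mathcal R$ and has $|\chi(x_i)|\le s^{O(1)}$. Renumber so that $\chi(x_1)\ne0$. We look for a homomorphism
\[
F\to W=\mathbb F_2[z^{\pm1}]\rtimes\Z,\qquad x_i\mapsto(f_i,\chi(x_i)),\qquad f_1=0,
\]
where $\Z$ acts by powers of $z$. Killing $\mathcal R$ imposes at most $n-2$ homogeneous linear equations on $f_2,\dots,f_n$. Their coefficients involve only powers $z^j$ with $|j|\le s^{O(1)}$. Cramer's rule gives a nonzero solution with a bound of the same form. We may assume $f_2\ne0$.

For an even integer $m$, write $e_j=\tau^je\tau^{-j}$ and put
\[
\Lambda=\langle e,\tau\mid e^2,\ [e_0,e_j]\ (1\le j\le m)\rangle.
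\]
This is an HNN extension of $V=\langle e_j:|j|\le m/2\rangle\cong(\Z/2)^{m+1}$. Its Bass--Serre tree is $4$-regular, with a vertex $o$ stabilized by $V$. The natural map $\Lambda\to W$ is injective on $V$.

Send $x_i$ to $\bigl(\prod e_j\bigr)\tau^{\chi(x_i)}$, where the product runs over the exponents occurring in $f_i$. For a large enough $m=s^{O(1)}$, these products lie in $V$, and so do the images of $\mathcal R$ and of $[x_1,x_2]$. Computing in $W$, we see that $\mathcal R$ maps to $1$. The commutator maps to an element $g\ne1$, because $(1-z^{\chi(x_1)})f_2\ne0$. Let $Q$ be the image of $F$. Conditions (C1) and (C2) hold with $D=s^{O(1)}$.

The exponent sum of $\tau$ gives a height function on the tree. The stabilizer of a vertex of height $k$ embeds in $W$ as the polynomials supported in $[k-m/2,k+m/2]$. Hence no nontrivial element fixes two vertices whose heights differ by more than $m$.

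The axis $\alpha$ of $\tau$ has one vertex at each height, and $g$ preserves heights. So $\alpha\cap g\alpha$ is fixed by $g$. It contains $o$ and has length at most $m$. Apply Lemma~\ref{l:pp} with $p=m$ to $a_1=x_1^{5m}$ and $a_2=ga_1g^{-1}$. The axis of each nontrivial element of $A$ has height range greater than $m$, so its pointwise stabilizer is trivial. The centralizer of that element acts faithfully by translations on the axis, and is therefore cyclic. This proves (C3).
\end{proof}

\subsection{Passing control to a quotient}

\begin{lemma}\label{l:quot}
Let $Q$ have a $D$-controlled action on a tree $T$. Let $w_1,\dots,w_k$, with $k\le n$, be independent random words with lengths in $[\ell,\ell']$, where $\ell\ge D^{C_0}$. Outside an event of probability at most $(\ell')^5\exp(-\ell^{1/3})$, the group $\bar Q=Q/\langle\!\langle w_1,\dots,w_k\rangle\!\rangle$ has an $(\ell')^2$-controlled action. In particular, it is nontrivial.
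\end{lemma}

\begin{proof}
Choose two further independent random words $a_1,a_2$ of length $\ell$. Assume the conclusions of Proposition~\ref{p:axes} for all $k+2$ words, and put $p=2\ell^{2/3}$. All translation lengths are at least $100p$.

By Theorem~\ref{t:sc}, the normal closure $N$ of $w_1,\dots,w_k$ is free. Stabilizers are finite by (C2), so $N$ acts freely on $T$. Put $X=T/N$. For each $N$-orbit of translates of $\gamma_1,\dots,\gamma_k$, attach a $2$-cell to $X$ along one period. The resulting complex is simply connected. Its pieces have length at most $p$, and its cells have perimeters between $100p$ and $D\ell'$.

This is a $C'(1/6)$ complex, so $X$ is $O(D\ell')$-hyperbolic \cite{Str,MW}. That gives (C1). Condition (C2) passes to $\bar Q$ by lifting paths.

For (C3), apply Lemma~\ref{l:pp} to $A=\langle a_1,a_2\rangle$. Let $1\ne a\in A$ have axis $\alpha$. By Proposition~\ref{p:axes}(ii), the pointwise stabilizer of $\alpha$ is trivial. For the same reason, $\alpha$ meets each translate of $\gamma_1,\dots,\gamma_k$ in length less than $4p$. Let $\bar\alpha$ be its image in $X$.

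Consider a minimal disc diagram with $f$ faces, bounded by at most four immersed paths. Suppose each path runs along a translate of $\bar\alpha$, apart from some \emph{short sides} of total length $S$. Erase the vertices of valence two, except for the corners. Euler's formula shows that at most $3f+9$ arcs remain. Interior arcs are pieces, and an arc shared by a face and a translate of $\bar\alpha$ is shorter than $4p$. Adding up the perimeters gives
\begin{equation}\label{e:euler}
100pf\le4p(3f+9)+S.
\end{equation}

If a nontrivial subpath of $\bar\alpha$ were closed, \eqref{e:euler} with $S=0$ would give $f=0$. But a nontrivial immersed path cannot bound a tree. So $\bar\alpha$ is an embedded line, and $A$ injects into $\bar Q$.

Now let $h\in\bar Q$ commute with $a$. Join a vertex $v\in\bar\alpha$ to $hv$ by a geodesic $\sigma$. Consider the quadrilateral with short sides $\sigma$ and $a^j\sigma$, and with its other sides on $\bar\alpha$ and $h\bar\alpha$. By \eqref{e:euler}, the number of arcs in its diagram is bounded independently of $j$.

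For large $j$, some arc on the side $\bar\alpha$ is therefore very long. It lies neither on a face nor on a short side, and that side does not traverse it twice. So it also lies on $h\bar\alpha$. Two $a$-invariant lines sharing more than a period coincide, and hence $h\bar\alpha=\bar\alpha$.

Thus the centralizer of $a$ acts on $\bar\alpha$ by translations. An element acting trivially lifts to an element of $Q$ fixing $\alpha$ pointwise, so it is trivial. The centralizer is therefore cyclic.
\end{proof}

\subsection{Relators of arbitrary lengths}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Condition on $r_1,\dots,r_{n-1}$, and choose a surjection $\chi\colon F\to\Z$ that kills them. Triviality requires $\chi(r_n)=\pm1$. By Lemma~\ref{l:exp}(i),
\begin{equation}\label{e:hom}
\Pr(\text{trivial}\mid r_1,\dots,r_{n-1})\le C/\sqrt{\ell_n}.
\end{equation}
We may therefore assume that $m=\ell_{n-1}$ exceeds any given constant.

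Put $s_k=2+\ell_1+\dots+\ell_k$. Let $E$ be $C_0$ times the exponent in Lemma~\ref{l:def}. Choose the largest $k\in\{0,\dots,n-2\}$ with $\ell_{k+1}\ge s_k^E$. Such a $k$ exists, since otherwise $m$ would be bounded in terms of $n$. Maximality gives $\ell_{k+1}\ge m^c$.

Condition on $r_1,\dots,r_k$. By Lemma~\ref{l:def}, the group they define has a quotient with a $D$-controlled action on a tree, where $\ell_{k+1}\ge D^{C_0}$.

Suppose first that $\ell_n\le m^{2C_0}$. Apply Lemma~\ref{l:quot} to $r_{k+1},\dots,r_n$. The probability of triviality is at most $m^{C}\exp(-m^{c})$, which suffices after decreasing $c$.

Suppose instead that $\ell_n>m^{2C_0}$. Apply Lemma~\ref{l:quot} to $r_{k+1},\dots,r_{n-1}$. By \eqref{e:hom}, the exceptional event contributes at most $Cm^5\exp(-m^c)/\sqrt{\ell_n}$. Outside that event, the first $n-1$ relators define a group with a quotient $\bar Q$ that has an $m^2$-controlled action.

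Now apply Proposition~\ref{p:axes} and Theorem~\ref{t:sc} to $r_n$. Its normal closure in $\bar Q$ is free, except with probability $\ell_n^5\exp(-\ell_n^{1/3})$. A free group normally generated by one element is cyclic, whereas $\bar Q$ is not cyclic by (C3). So this normal closure is proper, and the estimate follows.
\end{proof}

\section{The size of the AC graph}\label{s:size}

For a presentation $P=(r_1,\dots,r_{n-1})$ of rank $n-1$ and length $k<L$, let $\mathcal E(P,L)$ be the set of presentations $(r_1,\dots,r_{n-1},w)$ of rank $n$ and length $L$ in which $w$ has exponent sum $\pm1$ in $x_n$. By Lemma~\ref{l:exp}(ii),
\begin{equation}\label{e:ext}
|\mathcal E(P,L)|\ge c\,q^{L-k}/\sqrt L.
\end{equation}
If $P$ presents the trivial group, then AC-moves can delete $x_1,\dots,x_{n-1}$ from $w$. Every member of $\mathcal E(P,L)$ is then AC-equivalent to the stabilization of $P$. This observation appears, more generally, in \cite[Section 9]{S}.

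\begin{proof}[Proof of Theorem~\ref{A}]
The lower bound is \eqref{e:ext} for $P=(x_1,\dots,x_{n-1})$.

For the upper bound, note that relators in $\T_n(L)$ are nonempty. There are $(2n/q)^nq^L$ tuples with any prescribed positive lengths adding up to $L$. The largest length is at least $L/n$. At most $n!\,m^{n-2}$ choices of lengths have second largest entry $m$. By Theorem~\ref{t:main}, the number of presentations with two relators of length at least $k$ is at most
\[
C\frac{q^L}{\sqrt L}\sum_{m\ge k}m^{n-2}\exp(-m^c).
\]
Taking $k=1$ gives the upper bound. Dividing by the lower bound gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{B}]
Divide \eqref{e:ext} by the upper bound in Theorem~\ref{A}. If $P$ is a counterexample to the stable conjecture, then so are its stabilizations. Counterexamples then have positive lower density in every larger rank. The converse is immediate.
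\end{proof}

The same argument applies to the standard conjecture. If it holds for almost all of $\T_n(L)$, then every presentation of the trivial group of rank $n-1$ is AC-trivial after one stabilization.

\section{Miller--Schupp presentations are typical}\label{s:ms}

By Theorem~\ref{A}, it remains to decide which fixed relators $b$ can be completed by a random long word. We use two known results. Recall that a \emph{generalized Baumslag--Solitar} (GBS) group is the fundamental group of a finite graph of infinite cyclic groups.

The first result is \cite[Proposition 6.1]{MiV}, which builds on \cite{MO,GH}. A torsion-free two-generator one-relator group is a GBS group, or is acylindrically hyperbolic, or is a strictly ascending HNN extension of a free group of finite rank at least two. Proposition~\ref{p:asc} in the appendix shows that the third case is contained in the second.

The second result is \cite[Theorem 1.5]{MT}. In a finitely generated acylindrically hyperbolic group with no nontrivial finite normal subgroup, the position of a simple random walk at time $k$ has free normal closure, except with probability $O(e^{-c\sqrt k})$. A free normal closure of one element cannot be the whole of such a group.

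Every acylindrically hyperbolic group has a quotient of this kind, obtained by dividing out its finite radical. By \eqref{e:walk}, if a quotient $G$ of $F$ has an acylindrically hyperbolic quotient, then a random word $u$ of length $\ell$ satisfies
\begin{equation}\label{e:mt}
\Pr(u\text{ normally generates }G)\le C_Ge^{-c_G\sqrt\ell}.
\end{equation}

\begin{lemma}\label{l:gbs}
Let $G$ be a GBS group with abelianization $\Z$. Suppose that some $w\in G$ generates the abelianization but does not normally generate $G$. Then $G$ has a virtually free quotient that is not virtually cyclic.
\end{lemma}

\begin{proof}
The group $Q=G/\langle\!\langle w\rangle\!\rangle$ is nontrivial and perfect, so it is not solvable. Let $y$ generate a vertex group. All vertex and edge groups, and all their conjugates, are commensurable with $\langle y\rangle$. We will use that the fundamental group of a finite graph of finite cyclic groups is virtually free, and is solvable if it is virtually cyclic.

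If $y$ has finite order in $Q$, replace every vertex and edge group by its image in $Q$. The fundamental group of the new graph of groups is a quotient of $G$ that maps onto $Q$. It is not solvable, so it has the required properties.

Otherwise, consider the modular homomorphism $\Delta\colon G\to\mathbb Q^\times$, given by $\Delta(g)=l/k$ when $gy^kg^{-1}=y^l$. Since $w$ dies in $Q$ and $y$ has infinite order there, $\Delta(w)=1$. As $w$ generates the abelianization, $\Delta$ is trivial. Some nontrivial power $z$ of $y$ is then central and lies in every edge group. The quotient $G/\langle z\rangle$ is the fundamental group of a graph of finite cyclic groups, and it is not solvable because $G$ is not.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{C}]
Fix a reduced word $b$. It can occur in $\T_2(L)$ only if its vector of exponent sums is primitive, so assume this. Then $G=\langle x,y\mid b\rangle$ is torsion-free, with abelianization $\chi\colon G\to\Z$.

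If $G$ is not a GBS group, then \eqref{e:mt} applies. By Lemma~\ref{l:exp}(ii), $b$ is then not a Miller--Schupp relator. If $G$ is a GBS group and $b$ is not a Miller--Schupp relator, then \eqref{e:mt} applies by Lemma~\ref{l:gbs}. In both cases, $b$ occurs in $o(3^L/\sqrt L)$ members of $\T_2(L)$.

If $b$ is a Miller--Schupp relator, its completions are exactly the words $w$ with $\chi(w)=\pm1$. Counting both orders of the relators, Lemma~\ref{l:exp}(ii) gives
\[
2\cdot\frac43\,3^{L-|b|}\cdot\frac{2\eta+o(1)}{\|b\|\sqrt{2\pi L}}
\]
presentations. Here $\eta=1$ if $|b|$ is odd. If $|b|$ is even, both exponent sums are odd, so $\eta=2$ for odd $L$ and $\eta=0$ for even $L$.

Sum over $|b|<k$, let $L\to\infty$ with fixed parity, and then let $k\to\infty$. Theorem~\ref{A} bounds the omitted terms uniformly in $L$, and also shows that the series converge. For the last assertion, take $b=b_m$, which has odd length.
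\end{proof}

\section{The distribution of hardness}\label{s:hard}

\subsection{Two humps}

\begin{proposition}\label{p:barrier}
For every sufficiently large fixed $m$, all but an exponentially small proportion of the presentations $\MS(m,w)$ of length $L$ have length increase at least $L/4$.
\end{proposition}

\begin{proof}
Write the presentation as $(b_m,u)$, with $|u|=\ell=L-2m-3$, and let $B=\langle x,y\mid b_m\rangle$. The condition that $u$ has exponent sum $-1$ in $x$ has probability at least $c/\sqrt\ell$. We may therefore discard events that are exponentially unlikely for an unconditioned random word.

We claim that every word conjugate in $B$ to $u^{\pm1}$ has length at least $0.63\,\ell$.

Consider the cyclic sequence of signs of the $x$-letters of a word. Let $\nu$ be the length of this sequence plus its number of sign changes. A cyclically reduced word has length at least $\nu$, because each sign change needs a $y$-letter. Deleting one sign lowers $\nu$ by at most $3$ and never raises it.

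The $x$-letters of a word trace a path in the Bass--Serre tree of $B$. Removing backtracks cyclically leaves one period of the axis, whose value of $\nu$ is invariant under conjugation and inversion. It suffices to show that this value is at least $0.63\,\ell$ for $u$.

In a random word, half of the letters are $x$-letters. Each is followed by a sign change with probability $1/3$. By large deviations for finite Markov chains, we may assume that $\nu\ge0.665\,\ell$ before any backtracks are removed.

For $m\ge2$, the axes of $x$ and $yxy^{-1}$ meet in a single vertex, and these elements freely generate a group acting freely on the tree. By Lemma~\ref{l:gap}, a specified subword of length $s$ lies in $\langle y\rangle$ with conditional probability at most $Ce^{-cs}$. The constants are independent of $m$.

The letters removed by linear backtracking lie in disjoint subwords that contain an $x$-letter and represent elements of $\langle y\rangle$. By Britton's lemma, each of these subwords has length at least $m$. There are $e^{o(1)\ell}$ families of disjoint intervals of length at least $m$, where $o(1)\to0$ as $m\to\infty$. So their total length exceeds $\ell/200$ with probability at most $e^{o(1)\ell}C^{\ell/m}e^{-c\ell/200}$. For large $m$, this is exponentially small.

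The remaining, cyclic, cancellation takes place in a suffix $u_1$ and a prefix $u_2$ with $u_1u_2\in\langle y\rangle$. Lemma~\ref{l:gap}, applied to the longer of the two, lets us assume that $|u_1|+|u_2|\le\ell/200$. Altogether at most $\ell/100$ signs are deleted, which proves the claim.

Any trivialization must at some point multiply the first relator by the second. Until the first such move, the first relator is conjugate to $b_m^{\pm1}$, and the second is conjugate in $B$ to $u^{\pm1}$. Immediately after that move, both are conjugate in $B$ to $u^{\pm1}$. The length is then at least $1.26\,\ell$, which exceeds $5L/4$ for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{D}\textup{(i)}]
The hard presentations are supplied by Proposition~\ref{p:barrier} and Theorem~\ref{C}. For the easy ones, take $(x,w)$ with $w$ of exponent sum $\pm1$ in $y$. These have positive density by \eqref{e:ext} and Theorem~\ref{A}. Cyclically reducing $w$, rotating it, and deleting a final $x^{\pm1}$ never increase the length. Repeating these steps trivializes the presentation.
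\end{proof}

\subsection{An uncomputable tail}

We use two recent theorems. MacManus and Vankov \cite[Theorem 6.2 and Section 7]{MV} effectively reduce the word problem of finitely presented groups to triviality of balanced presentations of rank two. After stabilizing, we can therefore compute from a Turing machine $e$ a presentation $P_e$ of rank $n-1$ that is trivial exactly when $e$ halts. The Kervaire theorem \cite{Ker} says that $G*\Z$ is not normally generated by one element if $G\neq1$. So if some member of $\mathcal E(P,L)$ presents the trivial group, then $P$ does too.

\begin{proof}[Proof of Theorem~\ref{D}\textup{(ii)}]
By \eqref{e:ext} and Theorem~\ref{A}, there is a rational $c>0$ with
\[
|\mathcal E(P,L)|\ge cq^{-|P|}\,|\T_n(L)|\qquad(L>|P|).
\]
The recursion theorem provides a computable sequence of machines $e_1,e_2,\dots$ behaving as follows. Write $P_j=P_{e_j}$, and let $L_j$ be the least $L>\max(j,|P_j|)$ with $\varepsilon(L)<cq^{-|P_j|}$. The machine $e_j$ computes $L_j$ and $L_{j+1}$. It halts exactly when $\mathcal E(P_j,L)$ is disjoint from $\mathcal A$ for all $L_j\le L\le L_{j+1}$.

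If $e_j$ did not halt, one of these sets would meet $\mathcal A$. Then $P_j$ would be trivial, so $e_j$ would halt after all. Hence every $e_j$ halts and every $P_j$ is trivial. It follows that $\mathcal E(P_j,L)\subset\T_n(L)\setminus\mathcal A$ for $L_j\le L\le L_{j+1}$, and this set has proportion greater than $\varepsilon(L)$. Since $L_j\to\infty$, these intervals cover all large $L$.
\end{proof}

Proposition~\ref{p:barrier} examines only the first move that changes the short relator. We expect the true barrier to be higher.

\begin{conjecture}
For fixed $m\ge2$ and $K>0$, the proportion of presentations $\MS(m,w)$ of length $L$ with length increase at most $KL$ tends to zero.
\end{conjecture}

\appendix
\section{Strictly ascending HNN extensions}\label{s:app}

Here we treat the case left over in Section~\ref{s:ms}.

\begin{proposition}\label{p:asc}
Let $\phi$ be an injective, non-surjective endomorphism of a free group $H$ of finite rank at least two. Then $G=\langle H,t\mid tut^{-1}=\phi(u)\ (u\in H)\rangle$ is acylindrically hyperbolic.
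\end{proposition}

\begin{proof}
If $\phi(H)\le H'\le H$, then $G$ is also a strictly ascending extension of $H'$. We may thus assume that no such $H'$ has smaller rank than $H$; that is, $\phi(H)$ is compressed. Compressed subgroups of free groups are strongly inert \cite{JZ}. In particular,
\[
I_u=\phi(H)\cap u\phi(H)u^{-1}\quad\text{is cyclic for every }u\in H\setminus\phi(H).
\]

Mutanguha's structure theorem \cite{Mut} gives a nontrivial minimal simplicial $H$-tree $S$ with trivial edge stabilizers, and an injective $\phi$-equivariant map $f\colon S\to S$ taking edges to edge paths. Assign edge lengths by a nonnegative Perron--Frobenius eigenvector, and collapse the edges of length zero. Then $f$ multiplies distances by a constant $\lambda\ge1$.

The direct limit $\hat S=\bigcup_{j\ge0}t^{-j}S$ is an $\mathbb R$-tree on which $G$ acts, with $t|_S=f$. An element $h$ scales distances by $\lambda^{\chi(h)}$, where $\chi$ is the exponent sum of $t$.

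We claim that there is an arc $\beta\subset S$ such that
\begin{equation}\label{e:beta}
\beta\not\subset hS\quad\text{whenever }h\notin H\text{ and }\chi(h)\ge0.
\end{equation}
Write $h=t^{-j}ut^{j'}$ with $j'\ge j\ge0$ and $j$ minimal. If $j=0$, then $hS\subset uf(S)$. If $j>0$, then $u\notin\phi(H)$, and $\beta\subset hS$ implies $f^j(\beta)\subset f(S)\cap uf(S)$. We exclude these two cases separately.

For the first case, note that $\phi(H)$ and the vertex stabilizers are finitely generated of infinite index. So some hyperbolic element of $H$ has no nontrivial power conjugate into $\phi(H)$. Since $f(S)$ has finitely many $\phi(H)$-orbits of edges, a long arc in the axis of this element lies in no $uf(S)$.

For the second case, let $M$ be the square of that number of orbits. As edge stabilizers are trivial, $f(S)\cap uf(S)$ has at most $M$ orbits of edges under $I_u$. Choose non-commuting $a,a'\in H$ whose axes cross an edge $e$ in the same direction. Put $v_i=aa'\,a^2a'\cdots a^ia'$. The edges $v_1e,\dots,v_{2M+1}e$ lie on an arc. If the image of this arc under $f^j$ lay in $f(S)\cap uf(S)$, the pigeonhole principle would give $i<k<l$ with $\phi^j(v_kv_i^{-1})$ and $\phi^j(v_lv_i^{-1})$ in $I_u$. This is impossible, because $v_i^{-1}v_k$ and $v_i^{-1}v_l$ do not commute.

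Both properties are invariant under $H$. The action on $S$ is minimal and irreducible, so some axis contains translates of both arcs. Let it be the axis $\alpha$ of an element $g\in H$ that is not a proper power, and let $\beta\subset\alpha$ contain both translates. This proves \eqref{e:beta}, for $\beta$ and for all its $H$-translates.

There is now a constant $\theta$ such that every arc of $\theta$ periods in $\alpha$ contains a translate of $\beta$. Since edge stabilizers are trivial, we may also assume that $\alpha\cap h\alpha$ is shorter than $\theta$ periods for $h\in H\setminus\langle g\rangle$. By \eqref{e:beta}, the same holds for every $h\notin H$ with $\chi(h)\ge0$. Hence the stabilizer of $\alpha$ in $G$ is $\langle g\rangle$, and distinct translates of $\alpha$ overlap in less than $\theta$ periods of either line.

Rescale each translate to have period $1$, and use nearest-point projections in $\hat S$. We check the three axioms of \cite{BBF} with constant $5\theta$. Projections have diameter at most $\theta$. If $X$ and $Z$ have disjoint projections to $Y$, then the projection of $Z$ to $X$ lies in that of $Y$, which gives the Behrstock inequality.

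For the finiteness axiom, join $X$ to $Z$ by an arc $J\subset t^{-j}S$. Suppose their projections to $h\alpha$ have joint diameter greater than $5\theta$. Then $h\alpha$ shares more than $3\theta$ periods with $J$. By \eqref{e:beta}, $\chi(h)\ge-j$, so the periods of all such lines are bounded below in $\hat S$. The overlap bound then separates the midpoints of the arcs $h\alpha\cap J$ uniformly. There are thus only finitely many such lines.

By \cite[Theorems A and B]{BBF}, $G$ acts on a quasi-tree containing the translates of $\alpha$ isometrically, with uniformly bounded projections between distinct translates. An element that almost fixes two distant points of $\alpha$ must preserve $\alpha$, and so lies in $\langle g\rangle$. Hence $g$ is a loxodromic WPD element. Since $G$ is not virtually cyclic, it is acylindrically hyperbolic \cite{Osi}.
\end{proof}

\end{document}
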